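\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\dd}{{\rm d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MF}{\mathrm{MF}}
\newcommand{\ML}{\mathrm{MLE}}
\newcommand{\CF}{\mathrm{CF}}
\newcommand{\RC}{\mathrm{R}}

\title{Sharp validity conditions for mean-field inference\\ of Hawkes point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean-field estimator of Bacry, Ga\"iffas, Mastromatteo and Muzy fits a $d$-dimensional Hawkes process by solving one linear system per node. It is biased, and a leading-order argument of these authors indicates that it matches maximum likelihood for observation times $T\lesssim d$. We determine its actual range of validity. For stable networks with comparable rates and general basis kernels, power laws included, we prove that the two estimators differ by an explicit deterministic vector up to a lower-order remainder, as soon as $T$ exceeds $d$ by a polylogarithmic factor. We bound this vector from above and below, and obtain necessary and sufficient conditions for the estimators to be equivalent. In a dense network they are equivalent on the couplings exactly when $T=o(d^4)$. In the Fisher norm the threshold is $d^3$, and recentring the baseline raises it to $d^4$ at no cost. For exponential block models we compute the bias and the constant in the threshold exactly.
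\end{abstract}

\section{Introduction}

Hawkes processes \cite{hawkes} describe events that trigger further events. They are a standard model for earthquakes, spike trains, order flows and activity on social networks. In the last three cases the number $d$ of nodes can be large, and the cost of fitting about $d^2$ parameters becomes a practical concern.

The reference method is the maximum likelihood estimator (MLE), which is well understood for fixed $d$ \cite{ogata,clinet}. Davis and Kresin \cite{davis} compare it with least squares and other unbiased estimating equations, again for fixed $d$ and with compact memory. When $d$ grows, the theory mostly concerns sparse or low-rank networks \cite{hansen,bbgm,wang,rousseau}, graphon models \cite{baars}, or summary parameters of a dense graph \cite{df}.

Bacry, Ga\"iffas, Mastromatteo and Muzy \cite{bgmm} proposed a different route, motivated by the mean-field limit of \cite{dfh}. They expand the log-likelihood to second order around the empirical rates, which gives a closed-form estimator $\theta_\MF$. Their main theoretical result is the following bound for each node, obtained for large $T$ and at leading order in the fluctuations:
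\begin{equation}\label{eq:old}
|\theta_\MF-\theta_\ML|\le \frac{\mathrm{Var}(\lambda_t)}{\Lambda^2}\,|\J^{-1}|\,|\bm\Lambda| .
\end{equation}
Here $\lambda_t$ is the intensity, $\Lambda$ its mean, $\bm\Lambda$ the vector of mean rates and $\J$ the matrix of the linear system. For a homogeneous network with branching ratio $\phi$ they deduce that the bias is harmless up to a time $T^\star\propto\Lambda d/\phi^4$. They observe that this is much more pessimistic than their simulations. In fact the statistical error on the couplings of a dense network becomes smaller than the couplings themselves only for $T\gg d^2$, so the range $T\lesssim d$ does not explain why the method works. We know of no later work that makes (\ref{eq:old}) rigorous or sharpens it. The estimating equation is biased, so \cite{davis} does not apply.

We replace (\ref{eq:old}) by a finite-sample expansion with two-sided bounds on its leading term (Theorems \ref{th:bias} and \ref{th:main}). No homogeneity, sparsity or smallness of the fluctuations is assumed. Call two estimators equivalent when their difference is negligible compared with the statistical error. For a node with $k$ parents of total weight $\phi$, in a network whose non-zero weights are comparable, $\theta_\MF$ is equivalent to the MLE if and only if
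\[
T\ll \frac{\Lambda\, d\,k^2}{\phi^4}\quad\text{(Fisher norm)},\qquad\qquad
T\ll \frac{\Lambda^2 d\,k^3}{\phi^4}\quad\text{(couplings)}.
\]
This holds throughout the range where $T/d$ exceeds a power of a logarithm. For $k=d$ the horizon for the couplings is longer than $T^\star$ by a factor $\Lambda d^3$. Along the way we obtain a linear expansion of the unpenalized MLE in the same range. We also settle the relation between the mean-field and contrast function estimators, which was left open in \cite{bgmm}.

Sec.~\ref{sec:hawkes} sets up the model. Sec.~\ref{sec:mf} states the main results and derives the validity conditions. Sec.~\ref{sec:impl} shows how to remove the bias when $T$ is beyond the horizon. Sec.~\ref{sec:ex} solves the block model of \cite{bgmm} exactly, and Sec.~\ref{sec:concl} lists what remains open. The longer proofs are in the appendices.

\section{The Hawkes process}\label{sec:hawkes}

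\subsection{Definition}

Let $(N^1,\dots,N^d)$ be a stationary point process on $\R$ with predictable intensities
\[
\lambda^i_t=\mu^i+\sum_{j=1}^d\int_{(-\infty,t)}\Phi^{ij}(t-s)\,\dd N^j_s,\qquad
\Phi^{ij}=\sum_{q=1}^p\alpha_q^{ij}g_q,\qquad \alpha^{ij}_q\ge0 .
\]
Put $A^{ij}=\sum_q\alpha_q^{ij}$, $\Lambda^j=\E\lambda^j_t$ and $\dd M^j_t=\dd N^j_t-\lambda^j_t\dd t$. The mean rates satisfy $\bm\Lambda=\bm\mu+A\bm\Lambda$. We fix $\rho\in(0,1)$ and $K\ge2$ and make three assumptions.
\begin{itemize}
\item[\bf(BK)] The known basis kernels $g_1,\dots,g_p$ are probability densities on $(0,\infty)$, linearly independent in $L^1$, of bounded variation, and $\sup_t t\,g_q(t)<\infty$.
\item[\bf(SC)] The spectral norm of $A$ is at most $\rho$.
\item[\bf(CR)] The rates are comparable: $\mu^j\ge K^{-1}\max(1,\Lambda^1,\dots,\Lambda^d)$ for all $j$.
\end{itemize}
The regularity in {\bf(BK)} holds for every bounded density with finitely many monotone pieces, such as exponentials, histograms and power laws of any integrable exponent. The kernels fix the unit of time, so slow interactions correspond to large rates. The three regimes considered in \cite{bgmm} (weak coupling, large $d$, slow interactions) are therefore all allowed.

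\subsection{Notations}

The inference problem splits over the nodes. We fix a node $i$ and drop its index, writing $N,M,\lambda,\Lambda,\mu$. Its parameter is $\theta=(\mu,\alpha)\in\R^D$, where $\alpha=(\alpha^{ij}_q)_{j,q}\ne0$ and $D=dp+1$.
\begin{itemize}
\item The regressors are $X_t=(1,X'_t)$, where $X'_t$ has entries $\int_{(-\infty,t)}g_q(t-s)\dd N^j_s$. Thus $\lambda_t=\theta\cdot X_t$. We observe $N_t$ and $X_t$ on $[0,T]$, with $N_0=0$.
\item We write $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $|\cdot|_1$, $|\cdot|_\infty$ for the $\ell^1$ and $\ell^\infty$ norms. A subscript $\mu$ or $\alpha$ selects the baseline or the coupling part of a vector.
\item The constants $c,C>0$ depend only on $(g_q)$, $\rho$ and $K$, and may change from line to line. We write $x\asymp y$ if $cy\le x\le Cy$.
\item The fluctuation ratio, the largest weight, the statistical scale and the logarithmic factor are
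\[
r=\frac{\sqrt{\mathrm{Var}\,\lambda_t}}{\Lambda},\qquad \omega=\max_{j,k}A^{jk},\qquad \eps=\sqrt{\frac DT},\qquad \ell=\log\big(8+T+\max_j\Lambda^j\big).
\]
\end{itemize}

\subsection{The likelihood function}

The estimator $\theta_\ML$ minimizes
\[
\int_0^T\vartheta\cdot X_t\,\dd t-\int_0^T\log(\vartheta\cdot X_t)\,\dd N_t
\]
over all $\vartheta\in\R^D$ for which $\vartheta\cdot X_t>0$ at the events of $N$. It is the root of the likelihood equations, as in the error analysis of \cite{bgmm}. The Fisher information, its norm and the normalized score are
\[
\I=\E\frac{X_tX_t^\top}{\lambda_t},\qquad \|\vartheta\|_\I^2=\vartheta^\top\I\vartheta,\qquad
\zeta=\I^{-1}\frac1T\int_0^T\frac{X_t}{\lambda_t}\,\dd M_t .
\]
The covariance of $\zeta$ is the Cram\'er--Rao bound $\I^{-1}/T$. We check in App.~\ref{app:fluct} that
\begin{equation}\label{eq:scales}
\E\|\zeta\|_\I^2=\eps^2,\qquad \E|\zeta_\alpha|^2\asymp\eps^2,\qquad \E|\zeta|^2\asymp\Lambda^2\eps^2,\qquad |\vartheta_\alpha|\le C\|\vartheta\|_\I .
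\end{equation}
So $\eps$ is the statistical error both in the Fisher norm and on the couplings.

\section{Inference and mean-field approximation}\label{sec:mf}

\subsection{The mean-field estimator and its bias}

With $\bar\Lambda=N_T/T$, the estimator of \cite{bgmm} is $\theta_\MF=\J^{-1}(2\bm k-\bm h)$, where
\[
\bm h=\frac1T\int_0^TX_t\,\dd t,\qquad \bm k=\frac1{N_T}\int_0^TX_t\,\dd N_t,\qquad \J=\frac{T}{N_T^2}\int_0^TX_tX_t^\top\dd N_t .
\]
Replacing time averages by expectations turns $\theta_\MF$ into $\theta+b$, with
\begin{equation}\label{eq:b}
b=-\big(\E[\lambda_tX_tX_t^\top]\big)^{-1}\,\E\big[X_t(\lambda_t-\Lambda)^2\big].
\end{equation}

\begin{theorem}\label{th:bias}
Under {\bf(BK)}, {\bf(SC)} and {\bf(CR)} we have $r\asymp|\alpha|/\sqrt\Lambda$ and
\[
\|b\|_\I\asymp\frac{|\alpha|^2}{\sqrt\Lambda},\qquad\quad
c\,\frac{|\alpha|^3}{\Lambda\,|\alpha|_1}\le|b_\alpha|\le C\,\frac{\omega\,|\alpha|}{\Lambda},\qquad\quad
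|b|\le C\sqrt D\,\omega\,|\alpha| .
\]
\end{theorem}

The proof is in App.~\ref{app:bias}. The mechanism is that the bias is a regression of $(\lambda_t-\Lambda)^2$ on $X_t$. The variance of the intensity is absorbed by the constant regressor, and only third cumulants reach the couplings. They never cancel, because the intensity is a positive infinitely divisible variable.

To compare with (\ref{eq:old}), take weights of order $1/d$ and bounded rates. Then $|b|=O(d^{-1})$ and $|b_\alpha|\asymp d^{-3/2}$. The right-hand side of (\ref{eq:old}) is of order $d^{-1/2}$ if $|\J^{-1}|$ is bounded, as is assumed in \cite{bgmm}. It is in fact of order $d^{1/2}$, since $|\J^{-1}|\asymp\Lambda^2D$ in the limit $T\to\infty$ (App.~\ref{app:fluct}).

\subsection{Comparison with the MLE at finite $T$}

We treat two further estimators at the same time. The \emph{recentred} estimator $\theta_\RC$ has the couplings of $\theta_\MF$, and its baseline is chosen so that $\bm h\cdot\theta_\RC=\bar\Lambda$. We put $b_\RC=(-b_\alpha\cdot\E X'_t,\;b_\alpha)$, for which $\|b_\RC\|_\I\asymp|b_\alpha|$ by (\ref{eq:norm}) below. The \emph{contrast function} estimator is $\theta_\CF=(\int_0^TX_tX_t^\top\dd t)^{-1}\int_0^TX_t\dd N_t$.

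\begin{theorem}\label{th:main}
Assume {\bf(BK)}, {\bf(SC)} and {\bf(CR)}. There is a constant $C$ such that, if $T\ge D\ell^C$, the following holds with probability at least $1-T^{-2}$. All four estimators exist and are unique, and
\begin{align}
\|\theta_\ML-\theta-\zeta\|_\I&\le\ell^C\eps^2,\label{eq:m1}\\
\|\theta_\MF-\theta_\ML-b\|_\I&\le\ell^C\eps\,(r+\eps),\label{eq:m2}\\
\|\theta_\RC-\theta_\ML-b_\RC\|_\I+\|\theta_\CF-\theta_\ML\|_\I&\le\ell^C\eps\,(r+\eps).\label{eq:m3}
\end{align}
Moreover, for each fixed $v\in\R^D$, with the same probability,
\begin{equation}\label{eq:m4}
|v\cdot(\theta_\MF-\theta_\ML-b)|\le\ell^C\Big(r+r\sqrt D\,|\alpha|+\frac D{\sqrt T}\Big)\sqrt{\mathrm{Var}(v\cdot\zeta)} .
\end{equation}
\end{theorem}

The proof occupies Apps.~\ref{app:aux} and \ref{app:mle}. By a union bound, (\ref{eq:m1})--(\ref{eq:m3}) hold at all nodes together with probability at least $1-1/T$. For bounded rates the condition on $T$ is optimal up to logarithms, since $\J$ is singular when $N_T<D$. By (\ref{eq:m2}) and (\ref{eq:m3}), the mean-field estimator is the contrast function estimator shifted by $b$, up to the same remainder.

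\subsection{Validity conditions for the mean-field approximation}

Define the two horizons
\[
T^\star_\I=\frac D{\|b\|_\I^2}\asymp\frac{\Lambda d}{|\alpha|^4},\qquad\qquad T^\star_\alpha=\frac D{|b_\alpha|^2}.
\]

\begin{corollary}\label{cor}
There is a constant $C_1$ with the following property. Consider any sequence of models, nodes and observation times with the same $(g_q),\rho,K$, such that $T\to\infty$ and $T\ge D\ell^{C_1}$.
\begin{itemize}
\item[(a)] $\|\theta_\MF-\theta_\ML\|_\I=o_\prob(\eps)$ if and only if $T=o(T^\star_\I)$.
\item[(b)] $|\alpha_\MF-\alpha_\ML|=o_\prob(\eps)$ if and only if $T=o(T^\star_\alpha)$. The same condition is necessary and sufficient for $\|\theta_\RC-\theta_\ML\|_\I=o_\prob(\eps)$.
\item[(c)] If $T/T^\star_\alpha\to\infty$, then $|\alpha_\MF-\alpha|/\eps\to\infty$ in probability, whereas $|\alpha_\ML-\alpha|=O_\prob(\eps)$.
\end{itemize}
\end{corollary}

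\begin{proof}
By {\bf(CR)}, $|\alpha|_1\le K$ and $\Lambda\ge1/K$. Theorem \ref{th:bias} then gives $r^3\le C|b_\alpha|\le C\|b\|_\I$. Since $\eps r\le\eps^{1/3}(\eps+r^3)$, the right-hand sides of (\ref{eq:m1})--(\ref{eq:m3}) are at most $C\ell^C\eps^{1/3}(\eps+|b_\alpha|)$. This is $o(\eps+|b_\alpha|)$ if $C_1$ is large enough. Hence, with probability tending to one,
\[
\|\theta_\MF-\theta_\ML\|_\I=(1+o(1))\|b\|_\I+o(\eps),\qquad |\alpha_\MF-\alpha_\ML|=(1+o(1))|b_\alpha|+o(\eps),
\]
and likewise for $\theta_\RC$ with $b_\RC$. This proves (a) and (b). For (c), use also (\ref{eq:m1}), (\ref{eq:scales}) and $\ell^C\eps\to0$.
\end{proof}

\paragraph{Networks with comparable weights.}
Suppose that all non-zero entries of $A$ are of order $\omega$ and that node $i$ has $k$ parents. Put $\phi=|\alpha|_1\asymp k\omega$. The two bounds on $|b_\alpha|$ in Theorem \ref{th:bias} then match, and
\[
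|b_\alpha|\asymp\frac{\phi^2}{\Lambda k^{3/2}},\qquad T^\star_\I\asymp\frac{\Lambda dk^2}{\phi^4},\qquad T^\star_\alpha\asymp\frac{\Lambda^2dk^3}{\phi^4}.
\]
If $k\asymp d$ and $\phi,\Lambda\asymp1$, the horizons are $d^3$ and $d^4$. The mean-field estimator thus recovers the couplings of a dense network, with the accuracy of the MLE, throughout $d^2\ll T\ll d^4$. If instead $k,\phi,\Lambda\asymp1$, both horizons are of order $d$, so a large dimension alone does not justify the approximation.

\paragraph{The Euclidean criterion.}
The criterion used in \cite{bgmm} compares $|\theta_\MF-\theta_\ML|$ with the statistical error on the whole vector, which is of order $\Lambda\eps$ by (\ref{eq:scales}). Suppose that $\omega=O(1/d)$ and that the rates are bounded. Then $|b|=O(1/d)$ and $r,|\alpha|=O(d^{-1/2})$. Applying (\ref{eq:m4}) to the baseline and (\ref{eq:m2}) to the couplings, we get, as $d\to\infty$,
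\[
|\theta_\MF-\theta_\ML|=o_\prob(\eps)\qquad\text{whenever}\qquad d^2\log^Cd\le T=o(d^3).
\]
The exponent $3$ cannot be increased, because $b_\mu\asymp1/d$ in the model of Sec.~\ref{sec:ex} with $k=d$.

\section{Implementation and complexity}\label{sec:impl}

Given the regressors at the event times, forming $\J$ takes $O(N_TD^2)$ operations. Recentring takes $O(D)$ more, and by Corollary \ref{cor} it raises the horizon in the Fisher norm from $T^\star_\I$ to $T^\star_\alpha$.

Beyond $T^\star_\alpha$ one can reuse $\J^{-1}$ in a clipped version of the classical chord method. Let $\psi(x)=\bar x^2/(1+\bar x)$, where $\bar x$ is the projection of $x$ on $[-1/6,1/6]$. Set $\theta^{(0)}=\theta_\MF$ and
\[
\theta^{(k+1)}=\theta_\MF+\J^{-1}\frac1{N_T}\int_0^TX_t\,\psi\Big(\frac{\theta^{(k)}\cdot X_t}{\bar\Lambda}-1\Big)\dd N_t .
\]

\begin{proposition}\label{pr:iter}
There is a constant $C$ such that, if $T\ge D\ell^C$ and $r\le\ell^{-C}$, then with probability at least $1-T^{-2}$,
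\[
\|\theta^{(k)}-\theta_\ML\|_\I\le C2^{-k}+\ell^C\eps^2\qquad\text{for all }k\ge0.
\]
\end{proposition}

The proof is at the end of App.~\ref{app:mle}. Each step costs $O(N_TD)$, and $\lceil\log_2T\rceil$ steps suffice. As long as $\log T=O(d)$, they do not change the order of the total cost.

\section{An exactly solvable example}\label{sec:ex}

The simulations of \cite{bgmm} use the following model. There is one kernel $g(t)=\beta e^{-\beta t}$ and a common baseline $\mu$. The nodes form blocks of size $k$, with $\alpha^{ij}=\phi/k$ inside a block and $\alpha^{ij}=0$ otherwise.

\begin{proposition}\label{pr:block}
For all $\phi\in(0,1)$, $k\ge1$ and $\mu,\beta>0$,
\[
\alpha+b_\alpha=\frac{\alpha}{1+\kappa},\qquad b_\mu=\frac{\phi^2\beta}{6k(1+\kappa)},\qquad\text{where}\quad\kappa=\frac{\phi(4-\phi)\beta}{6k\mu}.
\]
If $k\to\infty$ with $\phi,\mu,\beta$ fixed, the time at which $|b_\alpha|^2=\E|\zeta_\alpha|^2$ is
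\[
(1+o(1))\,\frac{72\,\mu^2\,d\,k^3}{\beta^3\phi^4(4-\phi)^2}.
\]
\end{proposition}

\begin{proof}
The nodes of a block share one Markov intensity. It relaxes to $\mu$ at rate $\beta$ and jumps by $\delta=\phi\beta/k$ at rate $k\lambda$. For $Y=\lambda-\Lambda$, stationarity of $\E Y^2$ and $\E Y^3$ gives
\[
2\beta(1-\phi)\E Y^2=k\delta^2\Lambda,\qquad 3\beta(1-\phi)\E Y^3=k\delta^2(3\E Y^2+\delta\Lambda).
\]
Put $u=Y/\Lambda$ and recall that $\mu=(1-\phi)\Lambda$. We obtain $r^2=\phi^2\beta/(2k\mu)$ and $\E u^3=r^4(4+2\phi)/(3\phi)$. Hence $\E u^3-r^4=\kappa r^2$.

By (\ref{eq:b}), $y=(\theta+b)\cdot X/\Lambda$ is the unique linear function of $X$ with $\E[X(1+u)y]=\E[X(1+2u)]$. Try $y=1+(u-r^2)/(1+\kappa)$. The equations tested against $1$ and against $u$ hold by direct computation. The equations for the regressors of the block follow by symmetry, and those for the other blocks by independence. Reading off the coefficients of $y$ gives $b_\alpha$ and $b_\mu=\Lambda(\phi\kappa-r^2)/(1+\kappa)$, which is the stated value.

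For the last claim we use the notation of App.~\ref{app:fluct}. On vectors that sum to zero in every block we have $\Gamma^\top v=gv$, so $\Sigma$ acts there as $\int g^2=\beta/2$. This subspace has dimension $d-d/k$. Since $r\to0$, (\ref{eq:FGH}) gives $\E|\zeta_\alpha|^2\sim2d/(\beta T)$. Finally $|b_\alpha|^2\sim\phi^2\kappa^2/k$.
\end{proof}

For $k=d$ and $\tau=2/\beta$, the time given in \cite{bgmm} is $T^\star=\Lambda\tau^2d(1-\phi)^2/\phi^4$. The crossover for the couplings is $9\Lambda\tau d^3/(4-\phi)^2$ times larger.

\section{Conclusion and prospects}\label{sec:concl}

The error of the mean-field approximation is, to leading order, the deterministic vector (\ref{eq:b}). Its size is set by the variance of the intensity in the Fisher norm, and by third cumulants on the couplings. This gives necessary and sufficient validity conditions.

Several cases are not covered. Our constants are not uniform as $\rho\to1$; near criticality we only have the exact bias of Proposition \ref{pr:block}. We work in the stationary regime and do not treat the transient from an empty history. The likelihood is maximized without sign constraints or penalties. Finally, the bound (\ref{eq:m4}) for a single coordinate, such as the baseline, is useful only for $T\gg d^2$.

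\appendix

\section{Fluctuations of the intensity}\label{app:fluct}

We assume $T\ge D$ in all the appendices. By {\bf(CR)}, $\Lambda\ge1/K$ and all the $\mu^j,\Lambda^j$ lie in $[\Lambda/K,K\Lambda]$.

\paragraph{Normalized coordinates.}
Put
\[
Z_t=\frac{X'_t-\E X'_t}{\sqrt\Lambda},\qquad W_t=(1,Z_t),\qquad \vartheta^\sharp=\Big(\frac{\vartheta\cdot\E X_t}{\Lambda},\frac{\vartheta_\alpha}{\sqrt\Lambda}\Big),
\]
so that $\vartheta\cdot X_t=\Lambda\,\vartheta^\sharp\cdot W_t$. Then $\theta^\sharp=(1,a)$ with $a=\alpha/\sqrt\Lambda$. We set $u_t=a\cdot Z_t$ and $L_t=1+u_t=\lambda_t/\Lambda\ge1/K$, and also $n=\Lambda T$ and $\sigma=\sqrt{D/n}\le C\eps$. A vector of $\R^D$ is written $v=(v_0,v')$.

For a random scalar, vector or matrix $Y$, let $\|Y\|_m=(\E|Y|^m)^{1/m}$. We write
\[
Y\prec y\qquad\text{if}\qquad\|Y\|_m\le Cm^Cy\quad\text{for all }m\ge\ell ,
\]
and $O_\prec(y)$ for such a term. This relation is preserved by products (H\"older), by sums and integrals (Minkowski), and by maxima over $e^{C\ell}$ variables. By Markov's inequality it implies $|Y|\le\ell^{C}y$ outside an event of probability $e^{-3\ell}$.

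\paragraph{Second moments.}
Let $\Psi=\sum_{k\ge1}\Phi^{*k}$, and let $\Gamma(t)$ be the $dp\times d$ matrix with blocks $g_q(t)\id+(g_q*\Psi)(t)$. The martingale representation of a stationary Hawkes process \cite{bdm} reads
\begin{equation}\label{eq:rep}
Z_t=\Lambda^{-1/2}\sum_j\int_{(-\infty,t)}\Gamma^{\cdot j}(t-s)\,\dd M^j_s .
\end{equation}

\begin{lemma}\label{le:gamma}
There is a function $\gamma\ge|\Gamma|$, depending only on $(g_q)$ and $\rho$, with $\int\gamma\le C$ and $\gamma(t)\le C/(1+t)$. Moreover $\int|\Gamma(t)^\top v|^2\dd t\asymp|v|^2$.
\end{lemma}

\begin{proof}
Convolution of scalar functions is commutative. So $\Phi^{*k}$ is a sum of at most $(k+1)^p$ terms, each a convolution of $k$ basis kernels times a non-negative matrix bounded entrywise by $A^k$. Such a matrix has norm at most $\rho^k$. A convolution of $k$ basis kernels has integral one and is at most $Ck/(1+t)$, because $t(f_1*f_2)=(tf_1)*f_2+f_1*(tf_2)$. Summing over $k$ gives $\gamma$, and with it the upper bound on the integral.

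In Fourier space, $\hat\Gamma^\top v=(\id-\hat\Phi^\top)^{-1}\sum_q\hat g_qv_q$, where $v_q\in\R^d$ are the blocks of $v$ and $|\hat\Phi|\le\rho$. The lower bound follows from Plancherel's identity and the linear independence of the $g_q$.
\end{proof}

By (\ref{eq:rep}), $\Sigma=\E Z_tZ_t^\top=\Lambda^{-1}\int\Gamma\,\mathrm{diag}(\Lambda^j)\,\Gamma^\top$ has all its eigenvalues in $[c,C]$. Since $|\alpha|\le\rho$ by {\bf(SC)}, it follows that
\begin{equation}\label{eq:r}
r\asymp|a|=|\alpha|/\sqrt\Lambda,\qquad r\sqrt\Lambda\le C .
\end{equation}

\paragraph{Clusters.}
By \cite{oakes}, the process is the superposition of the points $\xi$ of a Poisson process $\eta$ of clusters. Roots of type $j$ arrive at rate $\mu^j$, and each event of type $j$ has children of type $k$ at rate $\Phi^{kj}$. Let $\nu$ be the intensity of $\eta$, and let $\E_j$ refer to one cluster with a root of type $j$. For $v\in\R_+^d$ and $\varphi\ge0$, put
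\[
\xi(v\varphi)=\sum_jv_j\int\varphi\,\dd\xi^j,\qquad |\xi|_v=\sum_jv_j\,\xi^j(\R).
\]
Let $y_\xi(t)\in\R_+^{dp}$ be the contribution of $\xi$ to $X'_t/\sqrt\Lambda$, so that $Z_t=\int y_\xi(t)\,(\eta-\nu)(\dd\xi)$. Fix $\delta\in(0,1]$ with $e^\delta\max(\rho,1-1/K)<1$. The next lemma uses the usual fixed-point equation for the Laplace transform of a branching process; see \cite{leblanc} for a systematic study.

\begin{lemma}\label{le:cluster}
Let $v^*=(\id-e^\delta A^\top)^{-1}v$, so that $|v^*|\le C|v|$. For every integer $k\ge2$,
\[
\int\xi(v\varphi)\,|\xi|_v^{k-1}\,\nu(\dd\xi)\le k!\,K\Lambda\,|v^*|^2\Big(\frac{|v^*|_\infty}\delta\Big)^{k-2}\int\varphi .
\]
\end{lemma}

\begin{proof}
By translation invariance the left-hand side equals $\int\varphi\cdot\sum_j\mu^j\E_j|\xi|_v^k$. Let $s=\delta/|v^*|_\infty$, and let $w^{(l)}_j$ be $\log\E_je^{s|\xi|_v}$ for the cluster restricted to its first $l$ generations. Then $w^{(0)}=0$ and $w^{(l+1)}=sv+A^\top(e^{w^{(l)}}-1)$, with exponentials taken entrywise. Since $e^x-1\le e^\delta x$ on $[0,\delta]$, induction gives $w^{(l)}\le sv^*$. The monotone limit $w$ solves $w=sv+A^\top(e^w-1)$. Using $\bm\mu=(\id-A)\bm\Lambda$ and $\sum_j\mu^j\E_j|\xi|_v=\bm\Lambda\cdot v$, we get
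\[
\sum_j\mu^j\,\E_j\big(e^{s|\xi|_v}-1-s|\xi|_v\big)=\bm\Lambda\cdot(e^w-1-w)\le K\Lambda s^2|v^*|^2 .
\]
Keep the term of order $k$ on the left.
\end{proof}

Suppose that $|v|\le C$, $\varphi\le C$ and $|f(\xi)|\le C\xi(v\varphi)(1+|\xi|_v)^7$. For integers $m\ge2$ the lemma gives
\begin{equation}\label{eq:numom}
\int|f|^m\dd\nu\le(Cm^C)^m\Lambda\int\varphi .
\end{equation}
Rosenthal's inequality for Poisson integrals, $\|\int f\,\dd(\eta-\nu)\|_m\le Cm(\|f\|_{L^2(\nu)}+\|f\|_{L^m(\nu)})$, then yields
\begin{equation}\label{eq:lin}
\Big\|\int f\,\dd(\eta-\nu)\Big\|_m\le Cm^C\Big(1+\Lambda\int\varphi\Big)^{1/2}\qquad(m\ge2).
\end{equation}

\begin{lemma}\label{le:sup}
For fixed $v\in\R^{dp}$ we have $\|v\cdot Z_t\|_4\le C|v|$ and $\sup_{t\le T}|v\cdot Z_t|\prec|v|$. Both bounds remain true if $\nu$ is restricted to a set of root times, with the corresponding centring. Moreover
\[
\sup_{t\le T}|W_t|\prec\sqrt D,\qquad\sup_{t\le T}|u_t|\prec r,\qquad\max_j\sup_{t\le T}\lambda^j_t\prec\Lambda,\qquad N_T/n-1\prec n^{-1/2}.
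\]
\end{lemma}

\begin{proof}
Let $|v|=1$ and $\bar v_j=\sum_q|v_{jq}|$. At a fixed time, apply (\ref{eq:lin}) with the weights $\bar v$ and $\varphi=\sum_qg_q(t-\cdot)$.

For the supremum, let $\varphi_h(x)$ be the sum of the total variations of the $g_q$ on $[x,x+h]$. Then $\varphi_h\le C$ and $\int\varphi_h\le Ch$. On $[t_0,t_0+h]$, the oscillation of $v\cdot X'_t$ is at most $\sum_{\xi\in\eta}\xi(\bar v\varphi_h(t_0-\cdot))$. For $h=1/(K\Lambda d)$ this variable has bounded mean, and it is $\prec1$ by (\ref{eq:lin}). Its mean also bounds the oscillation of the centring. Now take the maximum over a grid of mesh $h$. Restricting $\nu$ only decreases the integrals used here.

The first three displayed bounds are consequences of the bound on $\sup|v\cdot Z_t|$. The last one is (\ref{eq:lin}) with $\varphi=1_{[0,T]}$.
\end{proof}

\paragraph{Population matrices.}
Put $G=\E[WW^\top]=\mathrm{diag}(1,\Sigma)$, $H=\E[LWW^\top]$ and $F=\E[WW^\top/L]$. Then
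\begin{equation}\label{eq:FGH}
c\,\id\preceq F,G,H\preceq C\,\id,\qquad |F-G|+|H-G|\le Cr .
\end{equation}
Indeed, $L\ge1/K$ gives $H\succeq G/K$ and $F\preceq KG$. The fourth moment bound and Cauchy--Schwarz give the two estimates of order $r$. The lower bound on $F$ follows from $(v^\top Gv)^2\le(v^\top Fv)(v^\top Hv)$. Consequently
\begin{equation}\label{eq:norm}
\|\vartheta\|_\I^2=\Lambda\,\vartheta^{\sharp\top}F\vartheta^\sharp\asymp\Lambda|\vartheta^\sharp|^2,\qquad
\zeta^\sharp=F^{-1}S,\qquad S=\frac1n\int_0^T\frac{W_t}{L_t}\dd M_t ,
\end{equation}
and $\zeta^\sharp$ has covariance $F^{-1}/n$. We have $\vartheta_\alpha=\sqrt\Lambda\,(\vartheta^\sharp)'$ and $\vartheta_\mu=\Lambda\vartheta^\sharp_0-\vartheta_\alpha\cdot\E X'_t$, with $|\E X'_t|\asymp\Lambda\sqrt D$. This proves (\ref{eq:scales}) and shows that $|\I^{-1}|\asymp\Lambda^2D$. The limit of $\J$ has quadratic form $\Lambda\,\vartheta^{\sharp\top}H\vartheta^\sharp\asymp\|\vartheta\|_\I^2$, so its inverse also has norm of order $\Lambda^2D$.

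\section{Size of the bias}\label{app:bias}

\begin{proof}[Proof of Theorem \ref{th:bias}]
In normalized coordinates (\ref{eq:b}) reads $b^\sharp=-H^{-1}\E[Wu^2]$. The first entry of $\E[Wu^2]$ is $r^2$, and its norm is at most $C\|u\|_4^2\le Cr^2$. Hence $|b^\sharp|\asymp r^2$. With (\ref{eq:r}) and (\ref{eq:norm}) this gives the first claim.

The first column of $H$ is $(1,\Sigma a)$. The Schur complement of the upper left entry has its eigenvalues in $[c,C]$, by (\ref{eq:FGH}). Eliminating the first coordinate of $b^\sharp$ gives
\begin{equation}\label{eq:schur}
|b_\alpha|\asymp\sqrt\Lambda\,\big|\E[Zu^2]-r^2\Sigma a\big| .
\end{equation}
Put $x_\xi=a\cdot y_\xi(0)\ge0$. The moments of a Poisson integral give
\[
\int x_\xi\,\dd\nu=1-\frac\mu\Lambda=:\pi,\qquad\int x_\xi^2\,\dd\nu=r^2,\qquad\E[Zu^2]=\int y_\xi(0)\,x_\xi^2\,\dd\nu .
\]
Here $\pi=\alpha\cdot\E X'_t/\Lambda\asymp|\alpha|_1$ and $1-\pi\ge1/K$.

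\emph{Lower bound.} By Cauchy--Schwarz, $\int x_\xi^3\dd\nu\ge r^4/\pi$. Therefore
\[
a\cdot\big(\E[Zu^2]-r^2\Sigma a\big)=\int x_\xi^3\,\dd\nu-r^4\ge\frac{r^4}{K\pi}.
\]
Dividing by $|a|\asymp r$ and using (\ref{eq:schur}), we get $|b_\alpha|\ge c\sqrt\Lambda\,r^3/|\alpha|_1\asymp|\alpha|^3/(\Lambda|\alpha|_1)$.

\emph{Upper bound.} Let $v$ be row $i$ of $A$, so that $|v|\le C|\alpha|$. Since $A\bm\Lambda\le(1-1/K)\bm\Lambda$, the row sums of $A^k$ are at most $K(1-1/K)^k$. Hence
\[
v^*_j=\sum_{k\ge0}e^{k\delta}(A^{k+1})^{ij}\le C\omega .
\]
We have $x_\xi\le\Lambda^{-1}\xi(v\varphi)$ with $\varphi(s)=\sum_qg_q(-s)$. Lemma \ref{le:cluster} with $k=4$ gives $\int x_\xi^4\dd\nu\le C\Lambda^{-3}|\alpha|^2\omega^2$. For a unit vector $w$, Cauchy--Schwarz now yields
\[
w\cdot\E[Zu^2]\le(w^\top\Sigma w)^{1/2}\Big(\int x_\xi^4\,\dd\nu\Big)^{1/2}\le C\Lambda^{-3/2}\omega|\alpha| .
\]
The term $r^2|\Sigma a|\le C\Lambda^{-3/2}|\alpha|^3$ obeys the same bound, because $|\alpha|^2\le\omega|\alpha|_1\le K\omega$. By (\ref{eq:schur}), $|b_\alpha|\le C\omega|\alpha|/\Lambda$.

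Finally, $|b_\mu|\le\Lambda|b^\sharp|+C\Lambda\sqrt D\,|b_\alpha|\le C|\alpha|^2+C\sqrt D\,\omega|\alpha|$, and $|\alpha|\le\sqrt D\,\omega$.
\end{proof}

\section{Concentration of the auxiliary functions}\label{app:aux}

We write $Qf=T^{-1}\int_0^Tf_t\,\dd t$ and $Pf=n^{-1}\int_0^Tf_t\,\dd N_t$, and put
\[
\hat G=Q[WW^\top],\qquad\hat H=P[WW^\top],\qquad\hat F=P[WW^\top/L^2].
\]
Two published inequalities are used. For $m\ge\ell\ge\log D$, the Schatten $m$-norm of a matrix of size at most $D$ is within a factor $e$ of its spectral norm, so we state them for the latter.

\paragraph{Matrix Efron--Stein inequality.}
Let $Y$ be a symmetric matrix function of finitely many independent variables, and let $Y^{(j)}$ be its value after resampling the $j$th. Theorem 4.2 of Paulin, Mackey and Tropp \cite{pmt}, followed by Jensen's inequality, gives $\|Y-\E Y\|_m\le C\sqrt m\,\|\sum_j(Y-Y^{(j)})^2\|_{m/2}^{1/2}$ for even $m\ge\ell$.

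Now restrict $\nu$ to a bounded interval of root times. Let $Y=Y(\eta)$ be bounded by a polynomial in the total number of events, and let $\tilde\eta$ be an independent copy of $\eta$. Take as variables the clusters rooted in the cells of a partition of the interval. As the mesh tends to zero, each cell eventually contains at most one cluster of $\eta+\tilde\eta$. Dominated convergence gives
\begin{equation}\label{eq:ES}
\|Y-\E Y\|_m\le C\sqrt m\,\Big\|\sum_{\xi\in\eta+\tilde\eta}\Delta_\xi^2\Big\|_{m/2}^{1/2},
\end{equation}
where $\Delta_\xi$ is the change in $Y$ when $\xi\in\eta$ is removed or $\xi\in\tilde\eta$ is added.

\paragraph{Matrix Burkholder inequality.}
For matrix martingale differences $\Delta_k$ and $m\ge\ell$, Junge and Xu \cite{jx} prove, with the constant of Randrianantoanina \cite[Theorem 4.1]{ran}, that
\[
\Big\|\sum_k\Delta_k\Big\|_m\le Cm\Big\{\Big\|\sum_k\E_{k-1}\Delta_k\Delta_k^\top\Big\|_{m/2}^{1/2}+\Big\|\sum_k\E_{k-1}\Delta_k^\top\Delta_k\Big\|_{m/2}^{1/2}+\Big(\sum_k\|\Delta_k\|_m^m\Big)^{1/m}\Big\},
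\]
where $\E_{k-1}$ is the conditional expectation. Consider $B_t=\sum_j\int^tY^j_s\,\dd M^j_s$ with predictable integrands. Refining dyadic partitions and using Doob's inequality, we obtain
\begin{equation}\label{eq:BR}
\big\|\sup_t|B_t|\big\|_m\le Cm\Big\{\|V\|_{m/2}^{1/2}+\Big(\sum_j\int\E\big[|Y^j_s|^m\lambda^j_s\big]\dd s\Big)^{1/m}\Big\},
\end{equation}
where $V=|\sum_j\int Y^jY^{j\top}\lambda^j\dd s|+|\sum_j\int Y^{j\top}Y^j\lambda^j\dd s|$. On $[0,T]$ we have $(dn)^{1/m}\le C$. Hence $\sup_t|B_t|\prec y$ as soon as $V\prec y^2$ and $Y^j_s\prec y$ uniformly in $j$ and $s$.

\begin{lemma}\label{le:gram}
Let $U_t=a_1\cdot Z_t$ with $|a_1|\le C$. Suppose that $|f(0)|\le C$ and $|f(x)-f(y)|\le C|x-y|(1+|x|+|y|)$. Then
\[
Q[f(U)WW^\top]-\E[f(U)WW^\top]\prec\eps .
\]
\end{lemma}

\begin{proof}
It is enough to prove the bound, with uniform constants, for the process made of the clusters rooted in $[-R,T]$. Indeed its version of $Z_t$ converges to the stationary one in every $L^m$ as $R\to\infty$. We apply (\ref{eq:ES}) to $Y=\int_0^Tf(U_t)W_tW_t^\top\dd t$.

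\emph{Step 1: the effect of one cluster.} Put $w_j=d^{-1/2}+\sum_q|(a_1)_{jq}|$, so that $|w|\le C$. Let $\bar g=\sum_qg_q+\varphi_1$, with $\varphi_1$ as in the proof of Lemma \ref{le:sup}, and define $e_\xi(t)=\xi\big(w\,\bar g(\lfloor t\rfloor-\cdot)\big)$. Bounded variation gives $g_q(t-s)\le\bar g(\lfloor t\rfloor-s)$ and $\sum_{k\in\mathbb Z}\bar g(k-s)\le C$. Therefore
\[
|y_\xi(t)|\le|y_\xi(t)|_1\le C\sqrt{D/\Lambda}\;e_\xi(t),\qquad|a_1\cdot y_\xi(t)|\le C\Lambda^{-1/2}e_\xi(t),\qquad e_\xi(t)+\int e_\xi\le C|\xi|_w .
\]
Let $B=1+\sup_{t\le T}(|W_t|/\sqrt D+|U_t|)$, which is $\prec1$. Removing or adding $\xi$ changes $W$ into $\tilde W=W\mp(0,y_\xi)$ and $U$ into $\tilde U=U\mp a_1\cdot y_\xi$. The assumption on $f$ gives
\[
|f(\tilde U)\tilde W|\le C\sqrt DB^3(1+|\xi|_w)^3,\qquad
|f(\tilde U)\tilde W-f(U)W|\le C\sqrt{D/\Lambda}\,B^3(1+|\xi|_w)^3e_\xi(t).
\]
For a unit vector $v=(v_0,v')$,
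\[
\Delta_\xi v=\int_0^T\Big[\mp f(\tilde U)\tilde W\,(y_\xi\cdot v')+\big(f(\tilde U)\tilde W-f(U)W\big)(W\cdot v)\Big]\dd t .
\]
Put $z_\xi=(1+|\xi|_w)^3\int_0^Ty_\xi(t)\dd t$, and let $v^+$ be the vector of absolute values of the entries of $v'$. Cauchy--Schwarz in the second term gives
\[
|\Delta_\xi v|^2\le CDB^6\Big[(v^+\cdot z_\xi)^2+\frac{|\xi|_w(1+|\xi|_w)^6}{\Lambda}\int_0^Te_\xi(t)(W_t\cdot v)^2\dd t\Big].
\]
Summing over $\xi\in\eta+\tilde\eta$ and maximizing over $v$, we find
\begin{equation}\label{eq:proxy}
\Big|\sum_\xi\Delta_\xi^2\Big|\le CDB^6\big(|\Theta(\eta)|+|\Theta(\tilde\eta)|+T\mathcal E\,|\hat G|\big),
\end{equation}
where
\[
\Theta(\eta)=\sum_{\xi\in\eta}z_\xi z_\xi^\top,\qquad\mathcal E=\sup_{t\le T}\frac1\Lambda\sum_{\xi\in\eta+\tilde\eta}e_\xi(t)\,|\xi|_w(1+|\xi|_w)^6 .
\]

\emph{Step 2: $\mathcal E\prec1$ and $\Theta\prec T$.} The sum in $\mathcal E$ depends on $t$ only through $\lfloor t\rfloor$. Its mean is at most $C\Lambda$ by Lemma \ref{le:cluster}, and its fluctuation is $\prec\sqrt\Lambda$ by (\ref{eq:lin}). So $\mathcal E\prec1$.

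Let $\varphi(s)=\sum_q\int_0^Tg_q(t-s)\dd t$, which is at most $p$ and has integral $pT$. For a unit vector $v\in\R^{dp}$, with $\bar v$ as in Lemma \ref{le:sup},
\[
|v\cdot z_\xi|\le\Lambda^{-1/2}(1+|\xi|_{w+\bar v})^3\,\xi\big((w+\bar v)\varphi\big),\qquad
|z_\xi|\le C\sqrt{D/\Lambda}\,(1+|\xi|_w)^3\,\xi(w\varphi).
\]
By (\ref{eq:numom}), the first bound gives $|\E\Theta|\le CT$. The second gives $\max_\xi|z_\xi|^2\prec D$, since $\E\max_\xi|z_\xi|^{2m}\le2\int|z_\xi|^{2m}\dd\nu$. Now apply (\ref{eq:ES}) to $\Theta$. The sum of its squared increments is dominated by $\max_\xi|z_\xi|^2\,(\Theta(\eta)+\Theta(\tilde\eta))$, so
\[
\|\Theta\|_m\le CT+Cm^C\sqrt D\,\|\Theta\|_m^{1/2}.
\]
As $D\le T$, this implies $\Theta\prec T$.

\emph{Step 3.} Inserting these bounds in (\ref{eq:proxy}) and (\ref{eq:ES}), and using H\"older's inequality, we get
\[
T^{-1}\|Y-\E Y\|_m\le Cm^C\eps\,\big(1+\|\hat G\|_m\big)^{1/2}.
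\]
For $f=1$ we have $Y=T\hat G$ and $|\E\hat G|\le C$, so this inequality gives $\hat G\prec1$. The lemma follows for every $f$.
\end{proof}

Let $\chi$ be predictable with $\sup_{t\le T}|\chi_t|\prec1$. The martingale $\int\chi WW^\top\dd M$ has integrand $\prec D\le C\sqrt{Dn}$, and $V\le2T|\hat G|\sup_t(\chi_t^2|W_t|^2\lambda_t)\prec Dn$. By (\ref{eq:BR}),
\begin{equation}\label{eq:mart}
\sup_{t\le T}\Big|\frac1n\int_0^t\chi WW^\top\dd M\Big|\prec\sigma,\qquad\text{hence}\qquad P[\chi WW^\top]=Q[L\chi WW^\top]+O_\prec(\sigma).
\end{equation}
The first column gives the same bounds with $W$ in place of $WW^\top$.

Apply Lemma \ref{le:gram} with $U=u$ and $f(x)=1$, $1+x$ and $1/\max(1+x,1/K)$. Apply it also with $U=u/r$ and $f(x)=x^2$. Together with (\ref{eq:mart}), this yields
\begin{equation}\label{eq:conc}
|\hat G-G|+|\hat H-H|+|\hat F-F|\prec\eps,\qquad P[Wu^2/L]-\E[Wu^2]\prec r^2\eps,\qquad S\prec\sigma .
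\end{equation}

\section{MLE versus MF solution}\label{app:mle}

The MLE needs two more estimates. The bound $|W_t\cdot\zeta^\sharp|\le|W_t||\zeta^\sharp|$ loses a factor $\sqrt D$ and would restrict us to $T\gg D^2$ for bounded rates. The first lemma removes this loss.

\begin{lemma}\label{le:deloc}
The maximum of $|W_t\cdot\zeta^\sharp|$ over the events of $N$ in $[0,T]$ is $\prec\sigma$.
\end{lemma}

\begin{proof}
Put $R_t=F^{-1}\int_0^tW_sL_s^{-1}\dd M_s$ and $y=\sqrt{Dn}$. Then $\zeta^\sharp=R_T/n$ and $\sqrt\Lambda D\le y$, and $\sup_t|R_t|\prec y$ by (\ref{eq:mart}). We must show that $\max_k|W_{t_k}\cdot R_T|\prec y$, where $t_1<t_2<\cdots$ are the events in $[0,T]$.

\emph{The future of an event.} Since $t_k$ is a stopping time, $W_{t_k}\cdot(R_T-R_{t_k})$ is a martingale integral; we set it to zero if $k>N_T$. Its integrand is $\prec D$, and $V\le Cn|\hat G|\sup_t|W_t|^2\prec y^2$. So it is $\prec y$, uniformly in $k$. For any variables $Y_k$,
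\[
\E\max_{k\le N_T}|Y_k|^m\le\sup_k\|Y_k\|_{2m}^m\sum_k\prob(N_T\ge k)^{1/2}\le Cn\sup_k\|Y_k\|_{2m}^m ,
\]
because $\|N_T\|_4\le Cn$. The maximum over $k$ is thus also $\prec y$. The jump of $R$ at $t_k$ contributes $\prec D\le Cy$.

\emph{The past of an event.} The process $W_t\cdot R_{t-}$ is predictable, so
\[
\E\sum_k|W_{t_k}\cdot R_{t_k-}|^m=\int_0^T\E\big[|W_t\cdot R_t|^m\lambda_t\big]\dd t .
\]
It is therefore enough to prove $W_t\cdot R_t\prec y$ at a deterministic time $t$. Let $Z_{t|s}$ be the integral (\ref{eq:rep}) stopped at time $s\le t$, and let $W_{t|s}=(1,Z_{t|s})$. Put $\bar\gamma(x)=\int_x^\infty\gamma^2+\sup_{x'\ge x}\gamma(x')^2$. By Lemma \ref{le:gamma}, $\bar\gamma$ is bounded and integrable.

Apply (\ref{eq:BR}) to each coordinate of $Z_{t|s}$. We have $V\le2\Lambda^{-1}\int_{-\infty}^s\gamma(t-x)^2\max_j\lambda^j_x\,\dd x\prec\bar\gamma(t-s)$. The last term of (\ref{eq:BR}) is at most $C(\int_{t-s}^\infty\gamma^m)^{1/m}\le C\bar\gamma(t-s)^{1/2}$. Hence $|Z_{t|s}|^2\prec D\bar\gamma(t-s)$. Integration by parts in $s$ gives
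\[
W_t\cdot R_t=\int_0^tW_{t|s-}\cdot\dd R_s+\int_0^tR_{s-}\cdot\dd W_{t|s}+\sum_{0<s\le t}\Delta R_s\cdot\Delta W_{t|s}.
\]
The first integral has integrand $\prec D$ and $V\prec\Lambda\int_0^tD\,(1+D\bar\gamma(t-s))\,\dd s\le Cy^2$. The second has integrands $\prec y$ and
\[
V\le2\Lambda^{-1}\sup_s|R_s|^2\,\sup_{j,s}\lambda_s^j\int\gamma^2\prec y^2 .
\]
The sum is at most $C\Lambda^{-1/2}\sup_s|W_s|\int_0^t\gamma(t-s)\dd N_s$, which is $\prec\sqrt{D\Lambda}$ by (\ref{eq:lin}). All three terms are $\prec y$.
\end{proof}

The second lemma gives the curvature of the likelihood. It follows the small-ball method of Mendelson \cite{mendelson}, in the block form of Simchowitz et al.\ \cite{simchowitz}.

\begin{lemma}\label{le:ball}
If $T\ge D\ell^C$, then with probability at least $1-CT^{-3}$,
\[
\Pi(v):=\big(P\min\{(v\cdot W)^2,1\}\big)^{1/2}\ge c\qquad\text{for all unit vectors }v .
\]
\end{lemma}

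\begin{proof}
By (\ref{eq:conc}) and Lemma \ref{le:sup}, with the required probability $|\hat H|\le C_0^2$ for a constant $C_0$, and $P1\ge1/4$. On this event $\Pi$ is $C_0$-Lipschitz and $\Pi(\pm1,0)\ge1/2$. This settles the unit vectors with $|v'|\le c_0$, for a small constant $c_0$.

Fix a unit vector with $|v'|\ge c_0$, and put $\chi_t=\min\{(v\cdot W_t)^2,1\}$. By Lemma \ref{le:gamma} there is a constant $\tau$ with $\int_0^\tau|\Gamma^\top v'|^2\ge c$. Let $\mathcal G_s$ be generated by the whole clusters rooted before $s$. For $t\ge s+\tau$, write $v\cdot W_t=z+Y$, where $Y$ is the centred contribution of the clusters rooted in $[s,t)$. Then $z$ is $\mathcal G_s$-measurable, $Y$ is independent of $\mathcal G_s$, and $\E Y^4\le C$ by Lemma \ref{le:sup}. A cluster rooted at $t-x$ with type $j$ has $\E_jy_\xi(t)=\Lambda^{-1/2}\Gamma^{\cdot j}(x)$. Jensen's inequality therefore gives
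\[
\E Y^2\ge\sum_j\frac{\mu^j}\Lambda\int_0^\tau\big(\Gamma(x)^\top v'\big)_j^2\,\dd x\ge c .
\]
Given $\mathcal G_s$, the variable $(z+Y)^2$ has mean at least $c(1+z^2)$ and second moment at most $C(1+z^2)^2$. By the Paley--Zygmund inequality, $\E[\chi_t\mid\mathcal G_s]\ge c$.

The average of $\chi$ over $[2k\tau,2(k+1)\tau]$ is thus a $\mathcal G_{2(k+1)\tau}$-measurable variable in $[0,1]$, with conditional mean at least $c$ given $\mathcal G_{2k\tau}$. Using $e^{-x}\le1-x/2$ on $[0,1]$ block by block, we get $\prob(Q\chi\le c)\le e^{-cT}$.

Next, $\exp(-\int\chi\,\dd N+\int(1-e^{-\chi})\lambda\,\dd t)$ is a supermartingale and $\lambda\ge\Lambda/K$. So $P\chi\ge Q\chi/(2K)-x$ outside an event of probability $e^{-xn}$. Choosing a small constant $x$ gives $\prob(\Pi(v)\le c_1)\le2e^{-cT}$ for a constant $c_1>0$. A union bound over a net of mesh $c_1/(2C_0)$, which has $e^{CD}$ points, completes the proof.
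\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We work on the event where Lemma \ref{le:ball} holds and each of the finitely many bounds $Y\prec y$ used below holds in the form $|Y|\le\ell^Cy$. Its probability is at least $1-T^{-2}$. We write $\tilde O(y)$ for a term bounded by $\ell^Cy$. By taking the exponent in $T\ge D\ell^C$ large enough, we may assume that all the terms $\tilde O(\eps)$ below are as small as we wish. In particular $\hat G$ and $\hat H$ have their eigenvalues in $[c,C]$, so $\theta_\MF$, $\theta_\RC$ and $\theta_\CF$ are well defined. Put $\bar L=P1=\bar\Lambda/\Lambda$, and note that $S=P[W/L]-QW$.

\emph{Step 1: the MLE.} We use the convexity argument of Hjort and Pollard \cite{hp}. The vector $\theta_\ML^\sharp$ minimizes $\mathcal L(x)=x\cdot QW-P\log(x\cdot W)$. Put $x_1=\theta^\sharp+\zeta^\sharp$ and $L_1=x_1\cdot W$. By Lemma \ref{le:deloc}, $L/2\le L_1\le2L\le\ell^C$ at all events. Expanding $1/L_1$ around $1/L$ with its exact remainder, and using $S=F\zeta^\sharp$, we get
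\[
-\nabla\mathcal L(x_1)=(F-\hat F)\zeta^\sharp+P\Big[W\frac{(\zeta^\sharp\cdot W)^2}{L^2L_1}\Big].
\]
For any $\chi$ we have
\begin{equation}\label{eq:CS}
|P[W\chi]|\le|\hat H|^{1/2}(P\chi^2)^{1/2}.
\end{equation}
The last term of the gradient is therefore at most $C|\zeta^\sharp|\max_k|\zeta^\sharp\cdot W_{t_k}|=\tilde O(\sigma^2)$. With (\ref{eq:conc}),
\begin{equation}\label{eq:grad}
\nabla\mathcal L(x_1)=\tilde O(\eps\sigma).
\end{equation}
For $x>-1$ we have $x-\log(1+x)\ge\frac14\min(x^2,1)$. Hence for $|v|\le1$, by Lemma \ref{le:ball},
\[
\mathcal L(x_1+v)-\mathcal L(x_1)-v\cdot\nabla\mathcal L(x_1)\ge\tfrac14P\min\Big\{\Big(\frac{v\cdot W}{L_1}\Big)^2,1\Big\}\ge\ell^{-C}|v|^2 ,
\]
where $\mathcal L=+\infty$ outside its domain. By (\ref{eq:grad}), $\mathcal L>\mathcal L(x_1)$ on a sphere of radius $\tilde O(\eps\sigma)$ around $x_1$. The function $\mathcal L$ is lower semicontinuous, and strictly convex since $\hat H\succ0$. So it has a unique minimizer, which lies inside the sphere:
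\begin{equation}\label{eq:mle}
\theta_\ML^\sharp=\theta^\sharp+F^{-1}S+\tilde O(\eps\sigma).
\end{equation}
Multiplying by $\sqrt\Lambda$ gives (\ref{eq:m1}).

\emph{Step 2: the mean-field estimator.} Its defining system reads
\begin{equation}\label{eq:mfsys}
\hat H\theta_\MF^\sharp=2\bar L\,PW-\bar L^2\,QW .
\end{equation}
Subtracting $\hat H\theta^\sharp=P[WL]$ gives the exact identity
\[
\hat H(\theta_\MF^\sharp-\theta^\sharp)=\bar L^2S-P\big[W(L-\bar L)^2/L\big].
\]
By Lemma \ref{le:sup}, $\bar L-1=\tilde O(n^{-1/2})$ and $(L-\bar L)^2-u^2=\tilde O(rn^{-1/2}+n^{-1})$ on $[0,T]$. Put $\varrho=rn^{-1/2}+r^2\eps+\eps\sigma$. By (\ref{eq:CS}) and (\ref{eq:conc}), the right-hand side of the identity is $S+Hb^\sharp+\tilde O(\varrho)$. Also $(\hat H-H)(H^{-1}S+b^\sharp)=\tilde O(\eps\sigma+\eps r^2)$. Therefore $\theta_\MF^\sharp=\theta^\sharp+H^{-1}S+b^\sharp+\tilde O(\varrho)$, and by (\ref{eq:mle}),
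\begin{equation}\label{eq:diff}
(\theta_\MF-\theta_\ML-b)^\sharp=(H^{-1}-F^{-1})S+\tilde O(\varrho).
\end{equation}
We have $|H^{-1}-F^{-1}|\le Cr$ by (\ref{eq:FGH}), and $r^2\eps\le Cr\sigma$ by (\ref{eq:r}). So (\ref{eq:diff}) is $\tilde O(\sigma(r+\eps))$, which proves (\ref{eq:m2}).

For (\ref{eq:m4}), define $\tilde v$ by $v\cdot\vartheta=\tilde v\cdot\vartheta^\sharp$. Then $\mathrm{Var}(v\cdot\zeta)\asymp|\tilde v|^2/n$. For any fixed $w$, (\ref{eq:BR}) and Lemma \ref{le:sup} give $w\cdot S\prec|w|n^{-1/2}$. Taking $w=(H^{-1}-F^{-1})\tilde v$, we see that the scalar product of (\ref{eq:diff}) with $\tilde v$ is $\tilde O(|\tilde v|\varrho)$. It remains to note that $\sqrt n\,\varrho\asymp r+r\sqrt D\,|\alpha|+D/\sqrt T$.

\emph{Step 3: the other two estimators.} The likelihood equation tested against $\theta_\ML^\sharp$ gives $\theta_\ML^\sharp\cdot QW=\bar L$. By definition $\theta_\RC^\sharp$ satisfies the same relation. Hence
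\[
(\theta_\RC-\theta_\ML)^\sharp=(-x'\cdot QZ,\;x'),\qquad\text{where}\quad x=(\theta_\MF-\theta_\ML)^\sharp .
\]
Here $QZ=\tilde O(\eps)$ by (\ref{eq:conc}), and $b_\RC^\sharp=(0,(b^\sharp)')$. By Step 2, $x'=(b^\sharp)'+\tilde O(\sigma(r+\eps))$, and $\eps|b^\sharp|\le Cr\sigma$. This proves the bound for $\theta_\RC$. Finally, by (\ref{eq:mart}),
\[
\hat G(\theta_\CF^\sharp-\theta^\sharp)=\frac1n\int_0^TW\dd M=S+\frac1n\int_0^T\frac uLW\dd M=S+\tilde O(r\sigma).
\]
Since $\hat G-F=\tilde O(r+\eps)$, comparison with (\ref{eq:mle}) completes the proof of (\ref{eq:m3}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:iter}]
We keep the event and the notation of the preceding proof. In normalized coordinates, one step of the iteration is the map
\[
\mathcal T(x)=\theta_\MF^\sharp+\hat H^{-1}P\big[W\,\bar L\,\psi(x\cdot W/\bar L-1)\big].
\]
The function $\psi$ is $\frac12$-Lipschitz, and $\chi\mapsto W^\top\hat H^{-1}P[W\chi]$ is an orthogonal projection in $L^2(P)$. So $\mathcal T$ is a $\frac12$-contraction for the norm $(x^\top\hat Hx)^{1/2}\asymp|x|$.

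By Lemmas \ref{le:sup} and \ref{le:deloc}, $|L_1/\bar L-1|=\tilde O(r+\eps)\le1/6$ at all events. The clipping is thus inactive at $x_1$, where $\bar L\psi=L_1-2\bar L+\bar L^2/L_1$. With (\ref{eq:mfsys}) and (\ref{eq:grad}) this gives
\[
\mathcal T(x_1)-x_1=-\bar L^2\hat H^{-1}\nabla\mathcal L(x_1)=\tilde O(\eps\sigma).
\]
Hence $|\mathcal T^k(\theta_\MF^\sharp)-x_1|\le C2^{-k}|\theta_\MF^\sharp-x_1|+\tilde O(\eps\sigma)$. Theorems \ref{th:bias} and \ref{th:main} give $\sqrt\Lambda\,|\theta_\MF^\sharp-x_1|\le C$, and (\ref{eq:mle}) concludes.
\end{proof}

\begin{thebibliography}{99}
\bibitem{hawkes} A.~G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika} 58, 1971.
\bibitem{ogata} Y.~Ogata. The asymptotic behaviour of maximum likelihood estimators for stationary point processes. \emph{Ann. Inst. Statist. Math.} 30, 1978.
\bibitem{clinet} S.~Clinet and N.~Yoshida. Statistical inference for ergodic point processes and application to limit order book. \emph{Stochastic Process. Appl.} 127, 2017.
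\bibitem{davis} L.~Davis and C.~Kresin. Optimal estimating equations for compact-memory Hawkes processes. arXiv:2606.22730, 2026.
\bibitem{hansen} N.~R. Hansen, P.~Reynaud-Bouret and V.~Rivoirard. Lasso and probabilistic inequalities for multivariate point processes. \emph{Bernoulli} 21, 2015.
\bibitem{bbgm} E.~Bacry, M.~Bompaire, S.~Ga\"iffas and J.-F. Muzy. Sparse and low-rank multivariate Hawkes processes. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem{wang} X.~Wang, M.~Kolar and A.~Shojaie. Statistical inference for networks of high-dimensional point processes. \emph{J. Amer. Statist. Assoc.} 120, 2025.
\bibitem{rousseau} J.~Rousseau, V.~Rivoirard and D.~Sulem. Estimation in linear high dimensional Hawkes processes: a Bayesian approach. arXiv:2510.24182, 2025.
\bibitem{baars} J.~R. Baars, R.~J.~A. Laeven and M.~R.~H. Mandjes. Graphon Hawkes processes: sparse estimation and network recovery. arXiv:2610.16677, 2026.
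\bibitem{df} S.~Delattre and N.~Fournier. Statistical inference versus mean field limit for Hawkes processes. \emph{Electron. J. Stat.} 10, 2016.
\bibitem{bgmm} E.~Bacry, S.~Ga\"iffas, I.~Mastromatteo and J.-F. Muzy. Mean-field inference of Hawkes point processes. \emph{J. Phys. A} 49, 2016. arXiv:1511.01512.
\bibitem{dfh} S.~Delattre, N.~Fournier and M.~Hoffmann. Hawkes processes on large networks. \emph{Ann. Appl. Probab.} 26, 2016.
\bibitem{bdm} E.~Bacry, K.~Dayri and J.-F. Muzy. Non-parametric kernel estimation for symmetric Hawkes processes. Application to high frequency financial data. \emph{Eur. Phys. J. B} 85, 2012.
\bibitem{oakes} A.~G. Hawkes and D.~Oakes. A cluster process representation of a self-exciting process. \emph{J. Appl. Probab.} 11, 1974.
\bibitem{leblanc} T.~Leblanc. Exponential tail estimates for multitype Poisson branching processes and application to Hawkes processes. arXiv:2507.08462, 2025.
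\bibitem{pmt} D.~Paulin, L.~Mackey and J.~A. Tropp. Efron--Stein inequalities for random matrices. \emph{Ann. Probab.} 44, 2016.
\bibitem{jx} M.~Junge and Q.~Xu. Noncommutative Burkholder/Rosenthal inequalities. \emph{Ann. Probab.} 31, 2003.
\bibitem{ran} N.~Randrianantoanina. Conditioned square functions for noncommutative martingales. \emph{Ann. Probab.} 35, 2007.
\bibitem{mendelson} S.~Mendelson. Learning without concentration. \emph{J. ACM} 62, 2015.
\bibitem{simchowitz} M.~Simchowitz, H.~Mania, S.~Tu, M.~I. Jordan and B.~Recht. Learning without mixing: towards a sharp analysis of linear system identification. \emph{Conference on Learning Theory}, 2018.
\bibitem{hp} N.~L. Hjort and D.~Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993. arXiv:1107.3806.
\end{thebibliography}

\end{document}
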